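\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,tikz,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\Nor}{\mathsf N}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\begin{center}
{\bf\Large Near-optimal predictors reveal their regression mixture models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
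Transformers trained with squared loss on a mixture of linear regressions can
predict almost as well as the posterior mean. However, they output only a point
prediction, and very different posteriors can share a mean. We ask whether a
model can predict this well without having learned the mixture, and prove that
it cannot. For Gaussian covariates in $\R^d$ and noise level $\sigma$, we give a
polynomial-time algorithm that turns any black-box predictor with excess risk
$\eps$ on $k+1$ examples into a sampler for the posterior predictive law on $k$
examples. Its expected total variation error is at most a universal constant
times $\sigma^{-2}\sqrt{(1+d/(k+1))M\eps}$, where $M$ bounds the optimal
mean-squared error. The guarantee holds for every bounded prior, and it needs
neither training data nor any regularity of the predictor. A lower bound shows
that each factor in the rate is necessary. As consequences, the predictor yields
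samples from the posterior over regression vectors and, for separated mixtures,
a list of all the components. The Gaussian design matters: with random sign
covariates, one predictor can be exponentially close to optimal for two
mixtures with distant supports.
\end{abstract}

\section{Introduction}

Regression data often arrive in small batches, each produced by one of several
unknown linear models. Two goals are natural. One is to predict the next label
in a new batch. The other is to learn the model: to find the components, to say
which of them are plausible for a given batch, and to describe the uncertainty
in the next label. Classical methods estimate the model first and then use it
to predict~\cite{kong}.

Pathak, Sen, Kong and Das~\cite{pathak} go directly to prediction. They prove
that a transformer can represent the posterior mean for a mixture of linear
regressions, and they observe that transformers trained with squared loss come
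close to it. Their evidence that the mixture has been learned consists of small
mean-squared error and small squared distance to the posterior mean.

There are reasons to doubt that such evidence suffices. A mean does not
determine a distribution, and on this ground comparisons of point predictions
have been described as fragile~\cite{aswadi}. Tweedie's formula converts a
posterior mean into a score, but an approximate score can be almost blind to
the weights of separated modes~\cite{wenliang,koehler}. Moreover, small risk
constrains a predictor only on prompts that are typical for the mixture, and
someone who does not know the mixture does not know which prompts these are.

We therefore ask: \textit{If a predictor has nearly optimal squared error on a
regression mixture, must it contain the mixture, and can the mixture be
extracted from its predictions alone?}

\paragraph{Our contributions:} The answer to both parts is yes.
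\begin{itemize}
\item We give a polynomial-time reduction from sampling the posterior
predictive law to point prediction. Its error does not depend on the number of
components, their weights or their separation (Theorem~\ref{thm:main}).
\item We prove a matching lower bound, valid even with unlimited computation
and complete knowledge of the predictor (Theorem~\ref{thm:lower}).
\item We use the reduction to generate prompts, to sample the posterior over
regression vectors, and to list the components of a separated mixture
(Corollaries~\ref{cor:rollout} and~\ref{cor:atoms}).
\item We show that recovery fails for sign covariates, and also when accuracy is
known only on long prompts (Proposition~\ref{prop:fail}).
\end{itemize}

\paragraph{Related work:} The closest work recovers the implicit prior of a
transformer by repeatedly sampling its next label~\cite{aswadi}. That method
needs a model that outputs a distribution, and for linear regression its authors
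replace the point-prediction head in order to apply it. Our reduction supplies
the missing distribution, with an error bound in terms of the squared loss.
Appendix~\ref{sec:related} discusses other work and the origins of our tools.

\subsection{Generative model for data}

Let $\Pi$ be a probability measure on $\R^d$ and let $\sigma>0$. Data are
generated by
\[
w\sim\Pi,\qquad x_i\sim\Nor(0,I_d),\qquad
y_i=\langle w,x_i\rangle+\sigma\xi_i,\qquad \xi_i\sim\Nor(0,1),
\]
where $w$, the $x_i$ and the $\xi_i$ are independent. In~\cite{pathak}, $\Pi$ is
uniform on $m$ vectors $w_1^\star,\dots,w_m^\star$ of norm $\sqrt d$. We call
$D_k=((x_1,y_1),\dots,(x_k,y_k))$ a \emph{context} of length $k$, and write
$X_k\in\R^{k\times d}$ for its design matrix. A \emph{prompt} is a context with
a query $x$. The \emph{predictive law} $p_\Pi(\cdot\mid D_k,x)$ is the law of
$y_{k+1}$ given $D_k$ and $x_{k+1}=x$.

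\subsection{Predictors}

A predictor is any measurable real function $f(D,x)$ of a prompt. Put
$\MSE_k(f)=\E(f(D_k,x_{k+1})-y_{k+1})^2$. This is minimized by
$f^\star_\Pi(D,x)=\langle\hat w(D),x\rangle$, where $\hat w(D)=\E[w\mid D]$, and
the minimum is $\MSE^\star_k=\sigma^2+\E\|w-\hat w(D_k)\|^2$. The \emph{excess
risk} is
\[
\cE_k(f)=\MSE_k(f)-\MSE_k^\star
=\E\big(f(D_k,x_{k+1})-f_\Pi^\star(D_k,x_{k+1})\big)^2.
\]
It is the squared distance to the posterior mean that is measured
in~\cite{pathak}.

Our algorithms see $f$ only through its values. Calls to $f$, elementary
operations on real numbers, and uniform or Gaussian draws have unit cost. The
letters $c,C$ denote positive universal constants that may change from line to
line.

\section{Extraction}

Our main result turns point predictions into samples from the predictive law.
For $M,\eps>0$, define
\begin{equation}\label{eq:delta}
\delta_k=\frac1{\sigma^2}\sqrt{\Big(1+\frac d{k+1}\Big)M\eps}.
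\end{equation}

\begin{theorem}\label{thm:main}
There is a randomized algorithm that receives $\sigma,R,M,\eps>0$, a prompt
$(D_k,x)$ with $k\ge0$, and black-box access to a predictor $f$, and outputs a
label whose law $\hat p_f(\cdot\mid D_k,x)$ has the following property. If $\Pi$
is supported in the ball of radius $R$, $\MSE_k^\star\le M$ and
$\cE_{k+1}(f)\le\eps$, then
\[
\E\,\TV\big(\hat p_f(\cdot\mid D_k,x_{k+1}),\,
p_\Pi(\cdot\mid D_k,x_{k+1})\big)\le C\delta_k.
\]
The algorithm calls $f$ only on contexts of length $k+1$, and it runs in time
polynomial in $d$, $k$, $R/\sigma$, $M/\sigma^2$ and $\sigma^2/\eps$.
\end{theorem}
\noindent The proof is in Appendix~\ref{sec:proof-main}.

The radius $R$ affects only the running time, although one may always take
$M=\sigma^2+R^2$. The noise level has to be supplied, since for a point mass
$\Pi$ the optimal predictor does not depend on it. When $k\ge2d+1$, least
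squares shows that $\MSE_k^\star\le2\sigma^2$ for every prior, and the bound
becomes $C\sqrt\eps/\sigma$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=2.8,yscale=0.7]
\foreach \a/\b in {2/0.6,0.2/-1.7,-1.6/1}{
\draw[line width=8pt,gray!30,domain=0:3.1416,samples=70]
plot (\x,{(\a)*cos(\x r)+(\b)*sin(\x r)});}
\foreach \a/\b in {2/0.6,0.2/-1.7,-1.6/1}{
\draw[thick,domain=0:3.1416,samples=70]
plot (\x,{(\a)*cos(\x r)+(\b)*sin(\x r)});}
\draw[->] (0,-2.6)--(0,2.7) node[above]{$y$};
\draw (0,-2.6) node[below]{$x$}--(1.5708,-2.6) node[below]{$x'$}
--(3.1416,-2.6) node[below]{$-x$};
\end{tikzpicture}
\caption{The curves $t\mapsto\langle w_j^\star,x(t)\rangle$ for three
components, with their noise bands. Every pair crosses between $x$ and $-x$.}
\label{fig:cross}
\end{figure}

Figure~\ref{fig:cross} illustrates the idea. Take $\sigma=1$ and append a trial
example $(x,y)$ to the context. By Tweedie's formula, the derivative in $y$ of
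the log predictive density is $\langle\hat w(D_k,(x,y)),x\rangle-y$. Langevin
dynamics with this score may need exponential time to pass between modes. We
therefore move the covariate too. Draw $x'\sim\Nor(0,I_d)$, set
$x(t)=x\cos t+x'\sin t$, and run
\begin{equation}\label{eq:idea}
dZ_t=\Big(\big\langle\hat w\big(D_k,(x(t),Z_t)\big),\,x(t)+\dot x(t)\big\rangle
-Z_t\Big)\,dt+\sqrt2\,dB_t,
\end{equation}
with $\hat w$ replaced by an estimate read from $f$. The exact dynamics carry
the predictive law at $x$ to the predictive law at $x(t)$. Each $x(t)$ is
standard Gaussian, so the risk bound on $f$ applies along the whole path.

Two facts make this work. First, $x(\pi)=-x$, so any two regression functions
agree somewhere on the path. The process can pass between components at these
crossings, and this gives polynomial mixing for every prior. Second, we can find
a safe starting point, even though $f$ is arbitrary on atypical prompts and may
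trap the process there. Run for an odd number of half-turns and then negate the
label. This returns us to the query $x$ and reverses the order of starting
points. We show that a starting point which is nearly the median of its own
output must lie between the quartiles of the predictive law, and that every
point between the quartiles is safe.

\section{Consequences and limits}

The results of this section are proved in Appendices~\ref{sec:proof-lower}
and~\ref{sec:proof-rest}.

\subsection{The rate cannot be improved}

\begin{theorem}\label{thm:lower}
Let $k\ge0$, $\eps>0$ and $M\ge2\sigma^2$, and suppose that $d\ge8(k+1)$ or
$M=2\sigma^2$. There are two priors, each uniform on a finite set, and one
predictor $f$ with the following properties. Under both priors,
$\MSE_k^\star\le M$ and $\cE_j(f)\le\eps$ for all $j\le k+1$. For every kernel
$\hat p$, one of the two priors $\Pi$ satisfies
\[
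\E\,\TV\big(\hat p(\cdot\mid D_k,x_{k+1}),\,p_\Pi(\cdot\mid D_k,x_{k+1})\big)
\ge c\min\{\delta_k,(k+1)^{-1/2}\}.
\]
\end{theorem}

Thus, for small $\eps$, the factor $1+d/(k+1)$ in~\eqref{eq:delta} is necessary
for every $d$ and $k$. The factor $M$ is simultaneously necessary when
$d\ge8(k+1)$.

\subsection{Predictors contain the posterior and the components}

Applying Theorem~\ref{thm:main} repeatedly extends a context with synthetic
examples. This allows predictive resampling~\cite{fortini,fong} with a model
that outputs no probabilities.

\begin{corollary}\label{cor:rollout}
Let $0\le k<K$. Suppose that $\Pi$ is supported in the ball of radius $R$, that
$\MSE_k^\star\le M$, and that $\cE_j(f)\le\eps$ for $k<j\le K$. Put
$\bar\delta=C\sigma^{-2}\sqrt{K(K+d)M\eps}$. From $D_k$ and black-box access to
$f$, one can generate in polynomial time an extension $\tilde D_K$ of $D_k$ and
a vector $\tilde w$. They can be coupled with $(D_K,w)$, conditionally on $D_k$,
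so that for all $r>0$,
\[
\P(\tilde D_K\ne D_K)\le\bar\delta,\qquad
\P(\|\tilde w-w\|>r)\le\bar\delta+\frac{\MSE_K(f)-\sigma^2}{r^2}.
\]
\end{corollary}

So $\tilde w$ is an approximate draw from the posterior, or from $\Pi$ when
$k=0$. The generator depends on $\Pi$ only through the stated bounds. Hence, if
one predictor satisfies the hypotheses with $k=0$ under two priors, their laws
of $D_K$ are within $2\bar\delta$ in total variation. In this sense, closeness of
point predictions does identify the model. For the mixtures of~\cite{pathak} we
can recover the parameters themselves.

\begin{corollary}\label{cor:atoms}
Let $\sigma=1$, and let $\Pi$ be uniform on $m$ vectors $w_i^\star$ of norm
$\sqrt d$ with pairwise distances at least $1$. Let $0<\alpha\le1/5$ and
$K=\lceil C\log(m/\alpha)\rceil$. Suppose that
\[
\cE_j(f)\le c\min\Big\{\frac{\alpha^2}{m},\ \frac1{m^2dK(K+d)}\Big\}
\qquad\text{for }1\le j\le K.
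\]
Given $m,d,\alpha$ and black-box access to $f$, one can compute
$\tilde w_1,\dots,\tilde w_m$ in time $\poly(m,d,1/\alpha)$ such that, with
probability at least $0.99$, $\max_i\|\tilde w_i-w_i^\star\|\le\alpha$ after
relabeling.
\end{corollary}

\subsection{When can a predictor be optimal without knowing the mixture?}

For $d\ge2$, let $\Pi$ be uniform on $\{\pm\sqrt d\,e_1\}$ and let $\Pi'$ be
uniform on $\{\pm\sqrt{d/2}\,(e_1+e_2)\}$. Both are mixtures of the kind
considered in~\cite{pathak}, and their supports are more than $\sqrt{d/2}$
apart.

\begin{proposition}\label{prop:fail}
In each case below, a single predictor $f$ satisfies the stated bound under both
$\Pi$ and $\Pi'$, for all $k\ge0$.
\begin{enumerate}
\item[(a)] If the covariates are uniform on $\{\pm1\}^d$, then
$\cE_k(f)\le4d\exp(-d/(50\sigma^2))$.
\item[(b)] If the covariates are Gaussian, then
$\cE_k(f)\le4d\,(1+d/(7\sigma^2))^{-k/2}$.
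\end{enumerate}
\end{proposition}

With sign covariates these regression functions never come close to each other,
and even exponentially small excess risk does not identify the mixture. With
Gaussian covariates, part (b) shows that accuracy on long prompts is not enough.
What forces a model to learn the mixture is its accuracy on short prompts.

\section{Discussion}

For linear regression with Gaussian covariates and known noise, a predictor with
sufficiently small excess squared error determines the posterior, and the
posterior can be extracted efficiently. This justifies reading the prediction
error in~\cite{pathak} as evidence of learning the mixture. Our result is
theoretical. We have not optimized the constants or the polynomial running time,
and we have not run the algorithm on a trained network.

Some questions remain. The priors in Theorem~\ref{thm:lower} may have many
components and are not normalized to a sphere, so a better rate may hold for
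small $m$ or under that normalization. Also, our proof uses linearity to force
crossings. It would be interesting to characterize the nonlinear function
classes and covariate laws for which point prediction determines the posterior
with polynomial loss.

\appendix

\section{Related work}\label{sec:related}

Two lines of work are relevant: (i) interpreting in-context predictors, and
(ii) recovering distributions from posterior means.

In (i), trained transformers are usually compared with candidate estimators
through their predictions or their implied regression
vectors~\cite{garg,akyurek,raventos,pathak}. Our probe~\eqref{eq:probe} is a
version of the implied vector. Predictive resampling~\cite{fortini,fong} and its
use for transformers~\cite{aswadi} recover latent distributions, but they start
from predictive laws. We know of no earlier bound on the recovery of the
predictive law from the excess squared error of an in-context regressor.
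Algorithms that learn regression mixtures from samples~\cite{kong,dk,mlr} solve
a different problem. We receive no training samples, and the cost of
Theorem~\ref{thm:main} does not depend on the number of components.

In (ii), an exact posterior mean under Gaussian noise determines the marginal
density by Tweedie's formula~\cite{efron}, and its derivatives give higher
posterior moments~\cite{manor}. These identities do not give stability under
mean-square error. Scores at one noise level can be insensitive to mixing
weights~\cite{wenliang,koehler}, and Luo and Hashemi~\cite{luo} exhibit such
insensitivity for mixed linear regression in the limit of high signal-to-noise
ratio. Diffusion models and stochastic localization avoid the difficulty by
using posterior means over a whole range of noise
levels~\cite{chen,montanari,dennehy}. Theorem~\ref{thm:main} uses one noise level
and one context length, and it loses only a polynomial in the signal-to-noise
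ratio.

Several of our tools are borrowed. Rotating a Gaussian vector towards an
independent copy is the Maurey--Pisier device~\cite{pisier}. A drift made of a
conditional velocity and a score appears in Markovian
projection~\cite{gyongy} and stochastic interpolants~\cite{albergo}, and
Girsanov's theorem controls drift errors as in~\cite{chen}. Our mixing argument
is in the spirit of space-time Poincar\'e inequalities~\cite{albritton} and weak
Poincar\'e inequalities~\cite{rockner}. The ordering property of one-dimensional
diffusions is due to Karlin and McGregor~\cite{karlin}. The new ingredients are
the crossing inequality (Lemma~\ref{lem:cross}) and the use of the antipodal
symmetry to find a starting point (Lemma~\ref{lem:cold}).

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

Section~\ref{sec:plane} states a sampling result for measures on the plane.
Section~\ref{sec:reduce} deduces the theorem from it, and
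Section~\ref{sec:proof-plane} proves it.

\subsection{A sampling problem in the plane}\label{sec:plane}

Let $W$ be a random vector in $\R^2$ with $\|W\|\le A$, where $A\ge1$, and let
$\xi\sim\Nor(0,1)$ be independent of $W$. Put
\[
S_t=W_1\cos t+W_2\sin t,\qquad Y_t=S_t+\xi,\qquad \tau^2=1+\E\|W-\E W\|^2.
\]
The density of $Y_t$ is $p_t(y)=\E\,\phi(y-S_t)$, where $\phi$ is the standard
normal density. Define
\[
\mu_0(t,y)=\E[S_t\mid Y_t=y],\qquad \mu_1(t,y)=\E[\dot S_t\mid Y_t=y],\qquad
u=\mu_0+\mu_1.
\]
A \emph{field} is a measurable function $v(t,y)$ that is $2\pi$-periodic in $t$.
Its error is
\[
\err(v)=\int_0^{2\pi}\E\,(v-u)^2(t,Y_t)\,dt.
\]

\begin{proposition}\label{prop:plane}
There is an algorithm that receives $A$, an integer $N\ge1$ and black-box access
to a field $v$, runs in time $\poly(A,N)$, and outputs a random number whose law
is within $C(\tau^2/N+N\err(v))$ of $p_0$ in total variation.
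\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:reduce}

By rescaling we take $\sigma=1$. Write $n=k+1$, $\lambda=(1+d/n)M$ and
$\delta=\delta_k=\sqrt{\lambda\eps}$. We may assume that $\delta\le1$.

\paragraph{Reading a vector from $f$.} Draw independently a uniformly random
orthonormal basis $o_1,\dots,o_d$, a radius $\rho$ with
$\rho^2\sim\chi^2_{d+2}$, and a uniform permutation $\varsigma$ of $n$ examples.
For a context $D$ of length $n$, set
\begin{equation}\label{eq:probe}
w_f(D)=\frac1\rho\sum_{i=1}^d f(\varsigma D,\rho o_i)\,o_i,\qquad
b(D)=w_f(D)-\hat w(D).
\end{equation}
Since $\hat w$ is invariant under permutations,
$\|b(D)\|^2=\rho^{-2}\sum_i(f-f^\star_\Pi)^2(\varsigma D,\rho o_i)$. The
$\chi^2_{d+2}$ density at $s$ is $s/d$ times the $\chi_d^2$ density. Together
with exchangeability, this gives the first of the relations
\begin{equation}\label{eq:probe-error}
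\E\|b(D_n)\|^2=\cE_n(f)\le\eps,\qquad
\E\,\frac{\langle b(D_n),x_n\rangle^2}{\|X_n\|_\op^2}\le\frac\eps n.
\end{equation}
For the second, condition on $\varsigma D_n$, $\rho$ and the basis. Then
$b=b(D_n)$ is fixed and $x_n$ is a uniformly random row of the permuted design.
So the conditional mean of $\langle b,x_n\rangle^2$ is
$\|X_nb\|^2/n\le\|X_n\|_\op^2\|b\|^2/n$.

\paragraph{Reduction to the plane.} Draw $x'\sim\Nor(0,I_d)$ and let
$x(t)=x\cos t+x'\sin t$, where $x=x_{k+1}$. Condition on $D_k,x,x'$ and the
randomness in~\eqref{eq:probe}. Then $w$ has its posterior law given $D_k$. Take
$W=(\langle w,x\rangle,\langle w,x'\rangle)$ in Section~\ref{sec:plane}. We have
$S_t=\langle w,x(t)\rangle$, $p_0=p_\Pi(\cdot\mid D_k,x)$ and
\[
u(t,y)=\big\langle\hat w(D_k,(x(t),y)),\,x(t)+\dot x(t)\big\rangle.
\]
Let $v$ be given by the same formula with $w_f$ in place of $\hat w$. Each value
of $v$ costs $d$ calls to $f$. Put
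\[
\kappa=1+\frac{\|X_k\|_\op^2+\|x\|^2+\|x'\|^2}{n},
\]
with $\|X_0\|_\op=0$. (Any upper bound on the operator norm within a factor of
two would serve equally well.) Averaging over the conditioning, we claim that
\begin{equation}\label{eq:two}
\E[\err(v)/\kappa]\le8\pi\eps,\qquad \E[\kappa\tau^2]\le C\lambda.
\end{equation}

For fixed $t$, the vectors $x(t)$ and $\dot x(t)$ are independent standard
Gaussians. Hence $(D_k,(x(t),Y_t))$ has the law of $D_n$ and is independent of
$\dot x(t)$. Its design matrix has squared operator norm at most $n\kappa$, and
$\kappa\ge1$. By~\eqref{eq:probe-error}, both
$\E[\langle b,x(t)\rangle^2/\kappa]$ and $\E[\langle b,\dot x(t)\rangle^2/\kappa]$
are at most $\eps$. This proves the first claim.

For the second, let $\Sigma$ be the posterior covariance given $D_k$, so that
$\tau^2=1+x^\top\Sigma x+x'^\top\Sigma x'$ and $1+\E\tr\Sigma\le M$. Gaussian
moments give
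\[
\E[\tau^2\mid D_k]=1+2\tr\Sigma,\qquad
\E[(\|x\|^2+\|x'\|^2)\tau^2\mid D_k]=2d+4(d+1)\tr\Sigma.
\]
It remains to show that $\E[\|X_k\|_\op^2\tr\Sigma]\le C(k+d)M$. Let
$s_1\ge s_2\ge\cdots$ be the nonzero singular values of $X_k$. They are
independent of the right singular vectors $z_i$, and the labels are equivalent
to observations of $s_i\langle z_i,w\rangle$ in independent standard normal
noise. A smaller $s_i$ can be simulated by rescaling and adding noise, so
$\E[\tr\Sigma\mid s]$ is nonincreasing in each $s_i$. The ordered eigenvalues of
a Wishart matrix with identity covariance are associated: any two
square-integrable, coordinatewise nondecreasing functions of them have
nonnegative covariance~\cite{dykstra}. Therefore
$\E[s_1^2\tr\Sigma]\le\E s_1^2\cdot\E\tr\Sigma\le C(k+d)M$, which
proves~\eqref{eq:two}.

\paragraph{The algorithm.} If $\|x\|^2+\|x'\|^2>d/\delta$, output $0$. This has
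probability at most $2\delta$. Otherwise $\|W\|\le A:=1+R\sqrt{d/\delta}$, and we
apply Proposition~\ref{prop:plane} with $N=\lceil\lambda/(\kappa\delta)\rceil$.
The conditional error is at most
\[
C\Big(\frac\delta\lambda\,\kappa\tau^2+\frac\lambda\delta\,\frac{\err(v)}\kappa\Big).
\]
Indeed, this follows from the proposition if $\lambda/(\kappa\delta)\ge1$, and
otherwise the first term in parentheses exceeds $1$. By convexity of total
variation and~\eqref{eq:two}, the expected error is at most
$C(\delta+\lambda\eps/\delta)=2C\delta$. The bounds on $A$ and $N$ give the
running time.\qed

\subsection{Proof of Proposition~\ref{prop:plane}}\label{sec:proof-plane}

In this section a prime on a function of $(t,y)$ denotes $\partial_y$. Call a
field \emph{regular} if it is smooth and bounded and each of its $y$-derivatives
is bounded. The field $u$ is regular, since its $y$-derivatives are conditional
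cumulants of bounded variables. For a regular field $v$, consider
\begin{equation}\label{eq:sde}
dZ_t=(v(t,Z_t)-Z_t)\,dt+\sqrt2\,dB_t.
\end{equation}
Differentiating $p_t(y)=\E\,\phi(y-S_t)$ gives
\begin{equation}\label{eq:tweedie}
p_t'=(\mu_0-y)p_t,\qquad \partial_tp_t=-(\mu_1p_t)'.
\end{equation}
So $\partial_tp_t=p_t''-((u-y)p_t)'$, which is the Fokker--Planck equation
of~\eqref{eq:sde} with $v=u$. Thus the process with field $u$ carries $p_s$ to
$p_t$ for $s\le t$.

Let $T_j=(2j+1)\pi$. Since $S_{T_j}=-S_0$, the variable $-Y_{T_j}$ has density
$p_0$. Let $\cK(z,\cdot)$ be the law of $-Z_{T_J}$ given $Z_0=z$, where $J$ is
independent and uniform on $\{N+1,\dots,2N\}$. Put
\[
H(z)=\cK(z,(-\infty,z]),\qquad \Delta=\tau^2/N+N\err(v).
\]
The next three lemmas deal with mixing, the starting point and irregular fields.

\begin{lemma}\label{lem:warm}
Let $v$ be regular and let $\nu_t$ be the density of $Z_t$. If $\nu_0\le4p_0$,
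then
\[
\frac1N\sum_{j=N+1}^{2N}\TV(\nu_{T_j},p_{T_j})\le C\Delta.
\]
\end{lemma}

\begin{lemma}\label{lem:cold}
Let $v$ be regular, and let $q_-<q_+$ be the lower and upper quartiles of $p_0$.
For a universal constant $C_0$:
\begin{enumerate}
\item[(a)] if $z\in[q_-,q_+]$, then $\TV(\cK(z,\cdot),p_0)\le C_0\Delta$;
\item[(b)] if $z\notin[q_-,q_+]$, then $|H(z)-\frac12|\ge\frac14-C_0\Delta$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:smooth}
From $\poly(A,N)$ values of any field $v$, one can construct a random regular
field $\tilde v$ with $|\tilde v|\le2A$ and
$\E\err(\tilde v)\le C\err(v)+C/N^2$. Its Lipschitz constant in $(t,y)$ and its
cost of evaluation are $\poly(A,N)$.
\end{lemma}

Given the lemmas, the algorithm is as follows.
\begin{enumerate}
\item Construct $\tilde v$, and define $\cK$, $H$ and $\Delta$ using $\tilde v$.
\item For each $z\in\frac1{20}\mathbf Z\cap[-A-1,A+1]$, estimate $H(z)$ from
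$C\log(2AN)$ simulations of $\cK(z,\cdot)$. Let $z_\star$ be a point whose
estimate is closest to $1/2$.
\item Output a fresh simulation of $\cK(z_\star,\cdot)$.
\end{enumerate}
We simulate by the Euler scheme with step $s$. The drift has Lipschitz constant
$\poly(A,N)$, the scheme has second moments $O(A^2)$, and the time horizon is
$O(N)$. So the time integral of the mean squared difference between the true and
frozen drifts is at most $\poly(A,N)\,s$. By Girsanov's theorem and Pinsker's
inequality, a step $s=1/\poly(A,N)$ makes each simulation accurate to $1/(100N)$
in total variation. With probability at least $1-1/N$, all estimates in step~2
are then accurate to $0.02$.

Condition on $\tilde v$, and suppose first that $C_0\Delta\le0.02$. The median of
$p_0$ lies in $[-A,A]$ and $p_0\le0.4$. So at some grid point the distribution
function of $p_0$ is within $0.02$ of $1/2$. By Lemma~\ref{lem:cold}(a), that
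point has $|H-\frac12|\le0.04$. If the estimates are accurate, it follows that
$|H(z_\star)-\frac12|\le0.08$, and part (b) forces $z_\star\in[q_-,q_+]$. By part
(a), the output has error at most $C_0\Delta+2/N\le C\Delta$. This bound is
trivial when $C_0\Delta>0.02$. Averaging over $\tilde v$ and using
Lemma~\ref{lem:smooth} and $\tau\ge1$ proves the proposition.\qed

\subsubsection{Proof of Lemma~\ref{lem:warm}}

We first isolate the use of crossings. Write $\E_\xi$ for expectation over $\xi$
with $W$ fixed.

\begin{lemma}[Crossing inequality]\label{lem:cross}
Let $I$ be an interval of length $2\pi$ and let $\theta\colon I\times\R\to[0,1]$
be smooth. Suppose that $a_t(W)=\E_\xi\,\theta(t,S_t+\xi)$ is absolutely
continuous in $t$. Then for some number $\bar\theta\in[0,1]$,
\[
\int_I\E|\theta(t,Y_t)-\bar\theta|\,dt\le
C\tau\Big(\int_I\E\,\theta'(t,Y_t)^2\,dt\Big)^{1/2}+C\int_I\E|\dot a_t(W)|\,dt.
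\]
\end{lemma}

\begin{proof}
Define the following functions of $W$:
\[
G_t=\big(\E_\xi\,\theta'(t,S_t+\xi)^2\big)^{1/2},\quad \Gamma=\int_IG_t\,dt,\quad
\ell=\int_I|\dot a_t|\,dt,\quad \bar a=\frac1{2\pi}\int_Ia_t\,dt.
\]
Take $\bar\theta=\E\bar a$. The Gaussian Poincar\'e inequality gives
$\E_\xi|\theta(t,Y_t)-a_t|\le G_t$, and clearly $|a_t-\bar a|\le\ell$. Since
$\E\Gamma^2\le2\pi\int_I\E\theta'^2$, it suffices to prove that
\begin{equation}\label{eq:abar}
\E|\bar a-\bar\theta|\le2\E\ell+C\tau(\E\Gamma^2)^{1/2}.
\end{equation}
Let $W^*$ be an independent copy of $W$, and mark its quantities with a star.
The difference $S_t-S_t^*$ is a sinusoid of amplitude $\|W-W^*\|$. So the set
$I_\times=\{t\in I:|S_t-S_t^*|\le1\}$ has measure at least $4/L$, where
$L=\max\{1,\|W-W^*\|\}$. For $t\in I_\times$ and $s$ between $S_t$ and $S_t^*$,
\[
\phi(y-s)\le e^{1/8}\big(\phi(y-S_t)+\phi(y-S_t^*)\big)\qquad\text{for all }y.
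\]
Integrating $\frac d{ds}\int\theta(t,y)\phi(y-s)\,dy=\int\theta'(t,y)\phi(y-s)\,dy$
between $S_t$ and $S_t^*$ gives $|a_t-a_t^*|\le e^{1/8}(G_t+G_t^*)$. Averaging
over $t\in I_\times$, we obtain
\[
|\bar a-\bar a^*|\le\ell+\ell^*+L(\Gamma+\Gamma^*).
\]
Now $\E L^2\le2\tau^2$ and $\E|\bar a-\bar\theta|\le\E|\bar a-\bar a^*|$, so
Cauchy--Schwarz gives~\eqref{eq:abar}.
\end{proof}

We turn to Lemma~\ref{lem:warm}. Write $e=v-u$, $\eta=\err(v)$,
$I_j=[T_{j-1},T_j]$ and $r_j=\TV(\nu_{T_j},p_{T_j})$. We may assume that
$\Delta\le1$. Note that $\eta\le1$ and $\tau\sqrt\eta\le\Delta$.

\paragraph{An identity along each component.} Let $h=\nu_t/p_t$,
$\psi(h)=h/(1+h)$ and $\theta=\psi(h)$, and define $a_t$ as in
Lemma~\ref{lem:cross}. The process~\eqref{eq:sde} is a bounded smooth
perturbation of the Ornstein--Uhlenbeck process. So for $t>0$ its density is
positive and smooth, and it and its derivatives have Gaussian tails, locally
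uniformly in $t$. The ratio $\phi(y-S_t)/p_t(y)$ grows at most exponentially in
$y$. These facts justify the integrations by parts below.

The Fokker--Planck equation for $\nu_t$ and~\eqref{eq:tweedie} give
\[
\partial_th+\mu_1h'=\frac{(p_tF)'}{p_t},\qquad\text{where } F=h'-eh.
\]
Also $\partial_y\log(\phi(y-S_t)/p_t(y))=S_t-\mu_0$. Differentiating
$a_t=\int\psi(h)\phi(y-S_t)\,dy$ and integrating by parts therefore yields
\begin{equation}\label{eq:adot}
\dot a_t=\E_\xi\Big[\frac{h'\,(\dot S_t-\mu_1)}{(1+h)^2}
-\frac{F\,(S_t-\mu_0)}{(1+h)^2}+\frac{2h'F}{(1+h)^3}\Big],
\end{equation}
where all functions are evaluated at $(t,Y_t)$. Define
\[
g=\frac{h'}{(1+h)^{3/2}},\qquad Q_j=\int_{I_j}\E\,g^2\,dt,\qquad
V(t)=\frac12-\E\,\theta=\frac14\int\frac{(\nu_t-p_t)^2}{\nu_t+p_t},
\]
and put $V_j=V(T_j)$, so that $0\le V_j\le r_j/2$. The first two terms
in~\eqref{eq:adot} have conditional mean zero given $Y_t$. The third is at least
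$g^2-e^2$. Averaging over $W$ gives
\begin{equation}\label{eq:diss}
Q_j\le V_{j-1}-V_j+\eta.
\end{equation}
In particular $Q_j\le2$.

\paragraph{Small dissipation implies small distance.} The three terms
in~\eqref{eq:adot} are bounded in absolute value by $|g||\dot S_t-\mu_1|$,
$(|g|+|e|)|S_t-\mu_0|$ and $3g^2+e^2$, respectively. Moreover,
$\E(\dot S_t-\mu_1)^2\le\tau^2$ and $\E(S_t-\mu_0)^2\le\E(S_t-Y_t)^2=1$. Hence
$\int_{I_j}\E|\dot a_t|\,dt\le C(\tau\sqrt{Q_j}+\sqrt\eta)$. Since
$|\theta'|\le|g|$, Lemma~\ref{lem:cross} provides, for each $1\le j\le2N$, a time
$t\in I_j$ and a number $\bar\theta\in[0,1]$ with
\begin{equation}\label{eq:flat}
\int|\theta-\bar\theta|\,p_t\le C(\tau\sqrt{Q_j}+\sqrt\eta).
\end{equation}

We must also control the mass that $\nu_t$ places where $p_t$ is small. Let
$\bar\nu_t$ be the density of the process with field $u$ started from $\nu_0$.
Then $\bar\nu_s\le4p_s$ for all $s$, and Girsanov's theorem gives
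\[
\int(\sqrt{\nu_t}-\sqrt{\bar\nu_t})^2\le\KL(\bar\nu_t\,\|\,\nu_t)
\le\frac14\int_0^t\!\int e^2\,\bar\nu_s\,dy\,ds\le3N\eta.
\]
Since $\nu_t\le8p_t+2(\sqrt{\nu_t}-\sqrt{\bar\nu_t})^2$, it follows
from~\eqref{eq:flat} that
\[
\zeta:=\int|\nu_t-\bar\theta(\nu_t+p_t)|=\int|\theta-\bar\theta|(\nu_t+p_t)
\le C(\tau\sqrt{Q_j}+\Delta).
\]
Both densities integrate to one, so $|1-2\bar\theta|\le\zeta$. Therefore
$\TV(\nu_t,p_t)=\int|\nu_t-\frac12(\nu_t+p_t)|\le2\zeta$. Next, start the
processes with fields $u$ and $v$ from $p_t$ at time $t$. By Girsanov's theorem
and Pinsker's inequality, their laws at $T_j$ differ by at most $\sqrt\eta$. Thus
$r_j\le2\zeta+\sqrt\eta$. Squaring, and using~\eqref{eq:diss} and
$\tau^2\eta\le\Delta^2$, we find a universal $C_1\ge1$ such that
\begin{equation}\label{eq:rec}
r_j^2\le C_1\tau^2(V_{j-1}-V_j)+C_1\Delta^2,\qquad 1\le j\le2N.
\end{equation}

\paragraph{Solving the recursion.} We claim that $V_i\le3C_1\Delta$ for some
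$1\le i\le N$. This holds if $V_i^2\le2C_1\Delta^2$ for some such $i$. Otherwise,
\eqref{eq:rec} and $V_j\le r_j$ give $V_{j-1}\ge V_j+V_j^2/(2C_1\tau^2)$ for all
$1\le j\le N$. Then
\[
\frac1{V_j}-\frac1{V_{j-1}}\ge\frac1{2C_1\tau^2+V_j}\ge\frac1{3C_1\tau^2},
\]
so $V_N\le3C_1\tau^2/N\le3C_1\Delta$, and the claim again holds. Summing
\eqref{eq:rec} over $i<j\le2N$ and using $\tau^2\le N\Delta$ gives
$\sum_{j=N+1}^{2N}r_j^2\le CN\Delta^2$. Cauchy--Schwarz finishes the proof.\qed

\subsubsection{Proof of Lemma~\ref{lem:cold}}

Let $P_z$ be the law of $Z_{T_j}$ given $Z_0=z$. If $z<z^*$ and the Borel set $E$
lies entirely to the left of $E^*$, then
\begin{equation}\label{eq:km}
P_z(E)P_{z^*}(E^*)\ge P_z(E^*)P_{z^*}(E).
\end{equation}
This is the inequality of Karlin and McGregor~\cite{karlin}. Two independent
paths counted on the right must meet. Exchanging them after their first meeting
preserves their joint law, by the strong Markov property, and produces a pair
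counted on the left.

Let $P_-$ and $P_+$ be the laws of $Z_{T_j}$ with initial densities
$4p_0\mathbf 1_{(-\infty,q_-]}$ and $4p_0\mathbf 1_{[q_+,\infty)}$. Put
$r_j^\pm=\TV(P_\pm,p_{T_j})$. By Lemma~\ref{lem:warm}, the averages of $r_j^\pm$
over $N<j\le2N$ are at most $C\Delta$.

Let $z\in[q_-,q_+]$. Integrating~\eqref{eq:km} over the starting point shows that
the ratios of densities $dP_z/dP_-$ and $dP_+/dP_z$ are nondecreasing. So the
distribution functions satisfy $F_-\ge F_z\ge F_+$, and the total variation
between $P_-$ and $P_z$ is attained on a half-line. Hence
\[
\TV(P_-,P_z)=\sup(F_--F_z)\le\sup(F_--F_+)\le r_j^-+r_j^+.
\]
Thus $\TV(P_z,p_{T_j})\le2r_j^-+r_j^+$. Negating and averaging over $j$ proves
(a).

If $z>q_+$, then $P_z$ still stochastically dominates $P_-$, so
\[
P_z([-z,\infty))\ge P_-([-q_+,\infty))\ge\tfrac34-r_j^-.
\]
Averaging gives $H(z)\ge\frac34-C\Delta$. Symmetrically,
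$H(z)\le\frac14+C\Delta$ for $z<q_-$. This proves (b).\qed

\subsubsection{Proof of Lemma~\ref{lem:smooth}}

Clip $v$ to $[-2A,2A]$. This does not increase its error, since $|u|\le2A$. Let
$B=4AN$, and let $s$ be the largest number at most $1/(A^2BN)$ for which $2\pi/s$
is an integer. Fix a smooth $\chi\ge0$, supported in $[-1,1]^2$, whose integer
translates sum to one. Let $U$ be uniform on $[0,s)^2$, and define, for
$\omega=(t,y)$,
\[
\tilde v(\omega)=\sum_{\gamma\in U+s\mathbf Z^2,\ |\gamma_2|\le B}
\chi\Big(\frac{\omega-\gamma}s\Big)\,v(\gamma).
\]
By periodicity this uses $O(B/s^2)$ values of $v$. All the assertions except the
error bound are immediate.

Write $p(\omega)=p_t(y)$. On the strip $|y|\le B$, the gradient of
$\log\phi(y-S_t)$ in $(t,y)$ is at most $CAB$. Differentiating under the
expectation shows that the gradients of $\log p$ and $u$ are at most $CA^2B$
there. Thus, for $|y|\le B-1$ and each $\gamma$ contributing to
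$\tilde v(\omega)$, we have $p(\omega)\le Cp(\gamma)$ and
$|u(\omega)-u(\gamma)|\le C/N$. By Jensen's inequality, the region $|y|\le B-1$
contributes to $\err(\tilde v)$ at most
\[
Cs^2\sum_{\gamma\in U+s\mathbf Z^2,\ 0\le\gamma_1<2\pi}
p(\gamma)\,(v-u)^2(\gamma)+\frac C{N^2}.
\]
The mean of the first term over $U$ is $C\err(v)$. The remaining region
contributes at most $CA^2\,\P(|\xi|>B-1-A)\le C/N^2$, by Chebyshev's
inequality.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}

Take $\sigma=1$ and $n=k+1$. Let two priors $\Pi,\Pi'$ give $D_k$ the densities
$P,P'$. By the triangle inequality, the two expected errors of any kernel sum to
at least
\begin{equation}\label{eq:lecam}
\int\min\{P(D),P'(D)\}\ \E_x\TV\big(p_\Pi(\cdot\mid D,x),
p_{\Pi'}(\cdot\mid D,x)\big)\,dD.
\end{equation}

\paragraph{The case $d<8n$ and $M=2$.} Here $\delta_k\le\sqrt{18\eps}$. Take the
point masses at $0$ and $\gamma e_1$, where $\gamma=\min\{\sqrt\eps,n^{-1/2}\}$,
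and let $f=0$. Its excess risk is at most $\gamma^2$ at every length. The
divergence between the laws of $D_k$ is $k\gamma^2/2\le1/2$, so
$\int\min\{P,P'\}\ge1/2$. The predictive laws are $\Nor(0,1)$ and
$\Nor(\gamma\langle e_1,x\rangle,1)$. Hence~\eqref{eq:lecam} is at least
$c\gamma$.

\paragraph{The case $d\ge8n$.} We begin with Gaussian priors. Let
\[
\gamma=\tfrac18\min\big\{\sqrt{dM\eps/n},\,n^{-1/2}\big\},\qquad a=M/3,\qquad
a'=(1-\gamma)a\ge M/4.
\]
Take $\Pi=\Nor(0,aI_d/d)$, $\Pi'=\Nor(0,a'I_d/d)$ and $f=f^\star_\Pi$. Under both
priors, $\MSE_k^\star\le1+\E\|w\|^2<M$. For $1\le j\le n$, put $G=X_jX_j^\top/d$.
The posterior mean under $\Pi$ is $d^{-1}X_j^\top(G+I/a)^{-1}y$, and likewise
under $\Pi'$ with $a'$. Under $\Pi'$ the labels have conditional covariance
$a'(G+I/a')$. Since $1/a'-1/a=\gamma/a'$, the excess risk under $\Pi'$ is
\[
\cE_j(f)=\frac{\gamma^2}{a'd}\,\E\tr\big[G(G+I/a)^{-2}(G+I/a')^{-1}\big]
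\le\frac{\gamma^2}{a'd}\,\E\tr G^{-2}.
\]
The second moment of the inverse Wishart law~\cite{rosen} is
\[
\E\tr G^{-2}=\frac{d^2j(d-1)}{(d-j)(d-j-1)(d-j-3)}\le8j.
\]
So $\cE_j(f)\le32n\gamma^2/(Md)\le\eps/2$. The excess risk is zero under $\Pi$,
and under both priors at $j=0$.

Given $X_k$, the two label covariances commute, and the ratios of their
eigenvalues lie in $[1-\gamma,1]$. Thus $\KL(P'\|P)\le k\gamma^2/2$ and
$\int\min\{P,P'\}\ge1/2$. The posterior covariances
$\Sigma=(dI/a+X_k^\top X_k)^{-1}$ and $\Sigma'=(dI/a'+X_k^\top X_k)^{-1}$ satisfy
$\Sigma\preceq aI/d$ and $\Sigma-\Sigma'\succeq\gamma aQ/d$, where $Q$ is the
projection onto $\ker X_k$. The predictive laws are Gaussian, and the relative
gap between their variances is
\[
\frac{x^\top(\Sigma-\Sigma')x}{1+x^\top\Sigma x}\ge
\gamma\,\frac{\|Qx\|^2}{2d+\|x\|^2}.
\]
The total variation between two univariate Gaussians is at least a constant
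times this relative gap, whatever their means. As $Q$ has rank at least $7d/8$,
the quantity~\eqref{eq:lecam} is at least $c\gamma$. Also
$\delta_k^2\le2dM\eps/n$, so $\gamma\ge c\min\{\delta_k,n^{-1/2}\}$.

Finally, replace each prior by the empirical measure of $m$ independent draws
from it, keep $f$, and let $m\to\infty$. Almost surely these measures converge
weakly and in second moment. Since $f$ is linear in the labels, $\MSE_j(f)$
converges. The likelihood is bounded and continuous in $w$, so the context
densities, posterior covariances and predictive densities converge pointwise. By
Fatou's lemma, the lower limits of $\MSE_j^\star$ and of~\eqref{eq:lecam} are at
least their Gaussian values. For large $m$, therefore, $1+\E\|w\|^2\le M$, all
the excess risks for $j\le n$ are at most $\eps$, and~\eqref{eq:lecam} is at
least $c\gamma/2$.\qed

\section{Proofs of the remaining results}\label{sec:proof-rest}

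Let $L_w$ be the density of $D_k$ given $w$. A Gaussian integral over the labels
gives
\begin{equation}\label{eq:aff}
\int\sqrt{L_wL_{w'}}=
\Big(\E_x\exp\Big(-\frac{\langle w-w',x\rangle^2}{8\sigma^2}\Big)\Big)^k.
\end{equation}
For Gaussian covariates this equals $(1+\|w-w'\|^2/(4\sigma^2))^{-k/2}$.

\subsection{Proof of Corollary~\ref{cor:rollout}}

For $j=k,\dots,K-1$, draw a fresh Gaussian covariate and label it using
Theorem~\ref{thm:main}. The theorem applies because
$\MSE_j^\star\le\MSE_k^\star\le M$. Couple the synthetic and true labels
maximally for as long as the contexts agree. The probability that they first
differ at step $j$ is at most the expected total variation error under the true
law of $D_j$, which is at most $C\delta_j$. The first bound follows from
$\sum_{j<K}\sqrt{1+d/(j+1)}\le K+2\sqrt{dK}$.

Set $\tilde w=w_f(\tilde D_K)$, using~\eqref{eq:probe} at length $K$.
By~\eqref{eq:probe-error} and orthogonality,
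$\E\|w_f(D_K)-w\|^2=\cE_K(f)+\MSE_K^\star-\sigma^2=\MSE_K(f)-\sigma^2$. Markov's
inequality gives the second bound.\qed

\subsection{Proof of Corollary~\ref{cor:atoms}}

Let $\beta_i$ be the posterior probability of $w_i^\star$ given $D_K$, and write
$L_i=L_{w_i^\star}$. For $i\ne j$,
\[
\E[\beta_i\beta_j]\le\frac1m\int\frac{L_iL_j}{L_i+L_j}
\le\frac1{2m}\int\sqrt{L_iL_j}.
\]
By~\eqref{eq:aff} and the separation,
\[
\MSE_K^\star-1=\frac12\sum_{i\ne j}\E[\beta_i\beta_j]\,\|w_i^\star-w_j^\star\|^2
\le m\,(5/4)^{1-K/2}.
\]
Apply Corollary~\ref{cor:rollout} with $k=0$, $M=d+1$ and $r=\alpha/3$. For
suitable constants, the hypotheses give $\P(\|\tilde w-w\|>r)\le0.1/m$. So each
ball of radius $r$ about a component has probability at least $0.9/m$ under the
law of $\tilde w$, and the complement of their union has probability at most
$0.1/m$.

Draw $n=\lceil Cm\log(2m)\rceil$ copies of $\tilde w$. By Chernoff bounds, with
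probability at least $0.99$ each ball contains more than $n/(2m)$ of them, and
the complement contains fewer. Keep the draws that have more than $n/(2m)$ draws
within distance $2r$. Every draw in one of the balls is kept, and every kept draw
is within $3r=\alpha$ of a component. Since $\alpha\le1/5$, a maximal
$\frac12$-separated subset of the kept draws has exactly one point near each
component.\qed

\subsection{Proof of Proposition~\ref{prop:fail}}

Let $f$ be the optimal predictor for $(\Pi+\Pi')/2$. Both priors have mean zero,
so the excess risks vanish at $k=0$. For $k\ge1$, let $P,P'$ be the densities of
$D_k$, and let $\hat w,\hat w'$ be the posterior means. Then $f$ uses the vector
$(P\hat w+P'\hat w')/(P+P')$. Both covariate laws have identity covariance, so
the two excess risks sum to
\[
\int\frac{PP'}{P+P'}\,\|\hat w-\hat w'\|^2\le2d\int\sqrt{PP'}
\le4d\max_{w,w'}\int\sqrt{L_wL_{w'}},
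\]
where $w$ and $w'$ range over the supports of $\Pi$ and $\Pi'$. For sign
covariates, $\langle w,x\rangle\in\{\pm\sqrt d\}$ and
$\langle w',x\rangle\in\{0,\pm\sqrt{2d}\}$. Hence
$\langle w-w',x\rangle^2\ge(\sqrt2-1)^2d\ge8d/50$, and~\eqref{eq:aff} gives (a).
For Gaussian covariates, $\|w-w'\|^2\ge(2-\sqrt2)d\ge4d/7$, and~\eqref{eq:aff}
gives (b).\qed

\end{document}
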